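# What a Minority of Valid Donors Is Worth in Synthetic Control Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control (SC) models use donor units to cancel the latent shocks that drive a target unit. When most donors may be subject to spillover, O'Riordan and Gilligan-Lee (2024) propose screening them against forecasts made from pre-intervention data. But the same data also forecast the target. How much can such a donor pool add to that forecast? We answer this question for models in which each latent has its own group of donors, at least a fraction $\alpha$ of them valid. Let $v$ list the variances that the latent shocks contribute to the target, so that the forecast alone leaves variance $\|v\|_1$, and let $L=\lfloor1/\alpha\rfloor$. Our main result is that the largest reduction any estimator can guarantee is of order $\|v\|_L$. When no latent dominates we find the sharp constant, a ground-state energy which equals $2\sqrt2$ when half the donors are valid. Estimators that treat the groups separately can guarantee only order $\|v\|_{2L-1}$. With $M$ equally important latents, selecting donors group by group has a worst-case error of order at least $M$ times that of the forecast alone.

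## 1 Introduction

Many interventions are applied to one aggregate unit and must be evaluated from observational time series. SC models (Abadie et al., 2010) do so by comparing the target with donors driven by the same latent variables. The comparison removes shocks that could not have been predicted, provided that the intervention does not spill over to the donors.

In a large pool it is hard to know which donors are valid. O'Riordan and Gilligan-Lee (2024) observe that invariant causal mechanisms allow each donor to be forecast from pre-intervention data. Their procedure $S1$ keeps the donors closest to their forecasts, and their procedure $S2$ keeps those inside a predictive interval. Neither requires a valid majority, and 80% of the donors in their simulations are invalid.

This raises a basic question. A donor's forecast error is the sum of a latent shock and a spillover. Screening treats a large error as spillover, yet the shock is exactly what we need the donor to report. The assumptions that justify screening also let us forecast the target directly, with no post-intervention donor data. So what is a mostly invalid pool worth, once the forecast is available?

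In this work we measure that worth by the guaranteed reduction in mean squared error. Suppose that $M$ independent latents each contribute unit variance. A valid majority in every group cancels all $M$ shocks. We show that a valid half cancels the equivalent of about $2\sqrt2\,M^{1/2}$ of them, and a valid fifth cancels order $M^{1/5}$.

The contributions are these:

1. We determine the guaranteed reduction in a large pool, up to constants, for every valid fraction and every profile of latent variances.
2. We find the sharp constant when there are many latents.
3. We give an explicit estimator of optimal order in that regime. It pools the groups and selects no donors.
4. We show that pooling is necessary, and that selection within groups can be far worse than ignoring the donors.

## 2 Related work

**Synthetic Control With Spillovers.** Cao and Dowd (2019) assume a known spillover structure. He et al. (2024) allow an unknown structure and obtain consistency when a majority of units is valid, or when large spillovers are sparse. Wei (2026) derives identified sets under prespecified restrictions on the spillovers. Celli et al. (2026) compare what control-based and forecast-based counterfactuals identify under interference. We study the best combination of the two when valid donors need not be a majority. To our knowledge, its risk has not been determined before.

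**Fisher Information and Minimax Estimation.** We use the identity of Brown (1971) between Bayes risk and Fisher information. Levit (1980) and Bickel (1981) showed that the benefit of bounding a normal mean is governed by a principal eigenvalue. Cai and Low (2004) study rates for linear functionals over non-convex sets, whereas our quantity is a second-order term.

The closest inequality is due to Barletta and Dytso (2026): a Gaussian mixture with $K$ atoms has Fisher information at least of order $(\log K)/K^2$ in every direction. Our mixtures have atoms on a product of $M$ sets of size $L$. Their bound with $K=L^M$ is exponentially small, and applied to one coordinate it gives order $1/M$ along the unit diagonal. We show that the minimum along that diagonal is asymptotic to $\kappa_LM^{1/L-1}$, with $\kappa_L$ defined below.

**Mixtures and Lists.** Replacing a minority of good observations by a short list of candidates is the idea of list-decodable learning (Charikar et al., 2017). We form the list with a Fourier kernel of the kind used by Jin (2008). Moment matching, Gauss quadrature and unbiased Hermite statistics are standard tools for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and polynomials vanishing on the atoms come from Prony's method. The benefit of pooling independent decision problems goes back to Robbins (1951).

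## 3 Methods

### 3.1 Grouped Synthetic Control Structural Causal Model

We use the following special case of the structural causal model in O'Riordan and Gilligan-Lee (2024).

**Definition 3.1 (Grouped Model).** There are $M$ latents, started from fixed values, and $n$ donors for each. At times $t'=1,\dots,t$, where $t\ge2$,

1. $u_s^{t'}=m_s(u_s^{t'-1})+\epsilon_{u_s}^{t'}$,
2. $x_{si}^{t'}=u_s^{t'}+\tau_{si}I^{t'}+\epsilon_{si}^{t'}$,
3. $y^{t'}=\sum_sa_su_s^{t'}+\tau I^{t'}+\epsilon_y^{t'}$.

Here $I^{t'}=\mathbf 1\{t'=t\}$, each $m_s$ is Lipschitz, and $a_s>0$. The errors are independent centred Gaussians with variances $1$, $\sigma_x^2\ge0$ and $\sigma_y^2\ge0$ respectively. We observe the donors $x$ and the target $y$. The $m_s$, the $a_s$ and the variances are known.

**Definition 3.2 (Valid Fraction).** The effect $\tau$ and the spillovers $\tau_{si}$ are unknown constants. The pool has valid fraction $\alpha$ if each group contains at least $\lfloor\alpha n\rfloor$ donors with $\tau_{si}=0$.

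The risk of an estimator is
$$R_n(\hat\tau)=\sup\,\mathbb E(\hat\tau-\tau)^2-\sigma_y^2,$$
where the supremum is over all $\tau$ and all pools with valid fraction $\alpha$. We subtract $\sigma_y^2$ because no donor can remove it. Write
$$R_n=\inf_{\hat\tau}R_n(\hat\tau),\qquad v_s=a_s^2,\qquad L=\lfloor1/\alpha\rfloor .$$

Let $\bar x_s^{t-1}$ be the mean of group $s$ at time $t-1$. The forecast errors of the donors and the target are
$$e_{si}=x_{si}^t-m_s(\bar x_s^{t-1}),\qquad e_0=y^t-\sum_sa_sm_s(\bar x_s^{t-1}).$$
As $n\to\infty$, the forecast-only estimator $e_0$ has risk tending to $\|v\|_1$. An oracle who knows the valid donors has risk tending to zero.

### 3.2 The Worth of the Donor Pool

#### 3.2.1 Theory

Define
$$\kappa_L=\inf_{q,\psi}\int_{\mathbb R}\Big(4\psi'(r)^2+\frac{L^2}{L!}\,q(r)^2\psi(r)^2\Big)\,dr, \tag{1}$$
where $q$ ranges over monic real polynomials of degree $L-1$, and $\psi$ over smooth compactly supported functions with $\int\psi^2=1$.

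**Theorem 3.1.** *Let $0<\alpha\le1/2$. There is a number $G_L(v)$, depending only on $L$ and $v$, such that $R_n\ge\|v\|_1-G_L(v)$ for all $n$ and*
$$\lim_{n\to\infty}R_n=\|v\|_1-G_L(v).$$

*(a) There are constants $c_L,C_L>0$ such that, for every $M$ and $v$,*
$$c_L\|v\|_L\le G_L(v)\le C_L\|v\|_L .$$

*(b) For fixed $L$, if $\|v\|_\infty/\|v\|_L\to0$ then $G_L(v)/\|v\|_L\to\kappa_L$.*

Appendix A contains the proof. Its first lemma also shows that $R_n\to0$ when $\alpha>1/2$.

For intuition, take every $a_s=1$. The errors in group $s$ form at most $L$ clusters large enough to be the valid one. This amounts to observing $X_s=\theta_s+Z_s$, where $Z_s$ is the shock and $\theta_s$ lies in a known set $A_s$ of at most $L$ points.

A monic polynomial of degree $L$ vanishes on $A_s$. Summing unbiased estimates of these polynomials gives a statistic with mean zero, *whichever clusters are valid*, and with noise of order $\sqrt M$. A common shift $r$ of the shocks changes its mean by a polynomial with leading term $Mr^L$. Shifts of order $M^{-1/(2L)}$ can therefore be noticed, which corresponds to Fisher information $M^{1/L}$. Clusters placed at scaled Hermite zeros hide all smaller shifts.

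**Proposition 3.2.** *We have $\kappa_2=2\sqrt2$ and $\kappa_3=96^{1/3}\nu_0$, where $\nu_0$ is the minimum over $c$ of the lowest eigenvalue of $-d^2/dr^2+(r^2/2-c)^2$. As $L\to\infty$, $\kappa_L\sim e\pi^2/(4L)$.*

See Appendix B. This operator was introduced by Montgomery (1995) in the study of vanishing magnetic fields. The known numerical value $\nu_0\approx0.57$ (Helffer, 2010) gives $\kappa_3\approx2.6$.

#### 3.2.2 An Explicit Method

We say that the donors are *exact proxies* if $\sigma_x=0$ and $(L+1)\lfloor\alpha n\rfloor>n$. The second condition holds for all large $n$.

> **Algorithm 1: Pooled Correction of the Forecast**
>
> **Inputs:** forecast errors $e_0$ and $e_{si}$, loadings $a$, valid fraction $\alpha$.
>
> **Output:** an estimate of $\tau$.
>
> 1. In each group, list the values $z_{s1}<z_{s2}<\dots$ shared by at least $\lfloor\alpha n\rfloor$ errors.
> 2. Set $X_s=z_{s1}$ and $A_s=\{z_{s1}-z_{sj}\}_j$.
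> 3. Set $b=a/\|a\|_{2L}$ and $T(x)=\sum_sb_s^L\tilde F_{A_s}(x_s)$, using the trigonometric polynomials of Lemma A.2(i).
> 4. Form $g$ from $T$ by Eq. (5), with the constants of Section A.3.
> 5. Output $e_0-\|a\|_{2L}\,g(X)$.

With exact proxies, the algorithm has risk at most $\|v\|_1-c_L\|v\|_L$ once $\|v\|_\infty/\|v\|_L$ is below a constant depending on $L$. We have not optimised its constants. Section A.1 explains how to form the lists from noisy donors.

### 3.3 The Cost of Treating Groups Separately

Call an estimator *separable* if $\hat\tau=y^t-\sum_sa_s\hat u_s$, where $\hat u_s$ is a function of the time series in group $s$. Call it a *selection rule* if, in addition, $\hat u_s$ is always a convex combination of $x_{s1}^t,\dots,x_{sn}^t$. Applying $S1$ within each group and averaging the retained donors gives a selection rule. So does $S2$, if it is made to retain at least one donor per group.

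**Theorem 3.3.** *Let $0<\alpha\le1/2$ and let the donors be exact proxies.*

*(a) Every selection rule has $R_n(\hat\tau)\ge\frac19\big(\sum_sa_s\big)^2$.*

*(b) The infimum of $R_n(\hat\tau)$ over separable estimators is $\|v\|_1-G^{\rm sep}$, where*
$$c_L\|v\|_{2L-1}\le G^{\rm sep}\le C_L\|v\|_{2L-1}.$$

The proof is in Appendix C. Biases add across groups before they are squared, so a separable estimator must be almost unbiased in every group. Selection cannot achieve this.

## 4 Examples

### 4.1 Equally Important Latents

Let every $a_s=1$, with exact proxies and $M\to\infty$. The forecast alone has risk $M$. For $\alpha\le1/2$, every selection rule has risk at least $M^2/9$. The guaranteed reductions from $M$ are as follows.

| Valid fraction | Best estimator | Best separable estimator |
|---|---|---|
| above $1/2$ | $M$ | $M$ |
| $1/2$ | $\sim2\sqrt2\,M^{1/2}$ | order $M^{1/3}$ |
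| $1/3$ | $\sim\kappa_3M^{1/3}$ | order $M^{1/5}$ |
| $1/5$ | $\sim\kappa_5M^{1/5}$ | order $M^{1/9}$ |

### 4.2 Two Clusters per Group

The constant $2\sqrt2$ can be seen directly. Suppose each group has two clusters a distance $2d\le2$ apart, and let $X_s$ be their midpoint. Then $X_s=\theta_s+Z_s$ with $\theta_s=\pm d$. Subtract from $e_0$ the correction
$$g=\bar X\Big(\sum_s(X_s^2-1-d^2)+\sqrt{2M}\Big).$$
By Stein's identity, the mean squared error falls by $\mathbb E[2\sum_s\partial_sg-g^2]$. Here
$$\mathbb E\Big[2\sum_s\partial_sg\Big]=2\sqrt{2M}+4M\bar\theta^2+4,\qquad \mathbb Eg^2=4M\bar\theta^2+O(1+Md^4).$$
The leading terms in the unknown $\bar\theta$ cancel. The reduction is $2\sqrt{2M}-O(1)$ at the hardest scale, $d\asymp M^{-1/4}$.

## 5 Conclusion

We asked what a pool with few valid donors adds to the forecast that is used to screen it. In the grouped model, a valid fraction $1/L$ removes order $\|v\|_L$ from a forecast variance of $\|v\|_1$. This gain is always positive, but it is a vanishing share of the total when many latents matter comparably. Attaining it requires pooling across latents.

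These are worst-case results, and screening can still work well when spillovers are large relative to the shocks. We assumed Gaussian shocks, one post-intervention time point and one latent per donor. The last assumption matters. In the main simulations of O'Riordan and Gilligan-Lee (2024), all donors load on the same sum of latents, which is closer to our case $M=1$. Finally, our lower bounds on risk remain true when the mechanisms are unknown, while our upper bounds use knowledge of them.

# Appendix

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{He}_k$ for the monic Hermite polynomials. Let $\eta_1,\dots,\eta_L$ be the zeros of $\mathrm{He}_L$ and $\gamma_j>0$ the Gauss quadrature weights. Thus $\sum_j\gamma_jP(\eta_j)=\int P\phi$ whenever $\deg P\le2L-1$. Constants $c,C$ may change from line to line and depend only on $L$ unless stated otherwise.

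## A Proof of Theorem 3.1

### A.1 Reduction to a Product of Lists

An *$L$-grid* is a product $A=A_1\times\dots\times A_M$ of non-empty subsets of $\mathbb R$, each with at most $L$ points. Let $X=\theta+Z$, with $\theta\in A$ and $Z$ standard normal in $\mathbb R^M$. For a vector $b$, put $D=b\cdot\nabla$ and define the *gain* of a function $g$ by
$$\Gamma_b(g,\theta)=\|b\|_2^2-\mathbb E_\theta\big(g(X)-b\cdot Z\big)^2 .$$
If $g$ is absolutely continuous along $b$, and $g$ and $Dg$ have polynomial growth, Stein's identity gives
$$\Gamma_b(g,\theta)=\mathbb E_\theta[2Dg-g^2]. \tag{2}$$

Under a prior $\pi$ on $A$, let $f$ be the density of $X$. Then $\mathbb E[b\cdot Z\mid X]=-Df/f$, so
$$\sup_g\int\Gamma_b(g,\theta)\,d\pi=\mathcal I_b(\pi):=\int\frac{(Df)^2}{f}. \tag{3}$$
The minimax theorem for a finite parameter set gives $\sup_g\min_{\theta\in A}\Gamma_b(g,\theta)=\inf_\pi\mathcal I_b(\pi)$. Also, by Cauchy–Schwarz,
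$$\int|Df|\le\sqrt{\mathcal I_b(\pi)},\qquad d_{\rm TV}(X,X+rb)\le\tfrac12|r|\sqrt{\mathcal I_b(\pi)}. \tag{4}$$

Define $G_L(v)=\inf\mathcal I_a(\pi)$, over all priors on all $L$-grids.

**Lemma A.1.** *For every $\alpha\in(0,1]$, we have $R_n\ge\|v\|_1-G_L(v)$ and $R_n\to\|v\|_1-G_L(v)$.*

*Proof.* Put $Z_s=\epsilon^t_{u_s}$.

*Lower bound.* Fix $A$ and $\pi$, and write $A_s=\{c_{s1},\dots,c_{sL}\}$, allowing repeats. Split each group into $L$ blocks of size at least $\lfloor\alpha n\rfloor$. Given $\theta\in A$, assign the spillover $\theta_s-c_{sj}$ to block $j$ of group $s$. We call this the *block configuration*. It has valid fraction $\alpha$, and in block $j$
$$x_{si}^t=m_s(u_s^{t-1})+X_s-c_{sj}+\epsilon_{si}^t .$$

Draw $\theta\sim\pi$, and put $\tau=K\zeta$ with $\zeta$ an independent standard normal. Let $U=a\cdot Z+\epsilon_y^t$. The data are a function of $(X,U+\tau)$ and of variables independent of $(X,U,\tau)$. Given $U+\tau$, estimating $\tau$ is equivalent to estimating $U$. The posterior mean of $U$ is
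$$\frac{\int w\,\phi(\zeta+(U-w)/K)\,\mathbb P(U\in dw\mid X)}{\int\phi(\zeta+(U-w)/K)\,\mathbb P(U\in dw\mid X)},$$
which tends to $\mathbb E[U\mid X]$ as $K\to\infty$. By Fatou's lemma and (3),
$$R_n+\sigma_y^2\ge\mathbb E\operatorname{Var}(U\mid X)=\sigma_y^2+\|v\|_1-\mathcal I_a(\pi).$$

*Upper bound.* We have
$$e_{si}=Z_s+\xi_s+\tau_{si}+\epsilon_{si}^t,\qquad e_0=\tau+a\cdot(Z+\xi)+\epsilon_y^t,$$
where $\xi_s=m_s(u_s^{t-1})-m_s(\bar x_s^{t-1})$ satisfies $\mathbb E\xi_s^2=O(1/n)$.

With exact proxies, Steps 1–2 of Algorithm 1 return a non-random $L$-grid $A$ and $X=\theta+Z$ for a non-random $\theta\in A$. The mean squared error of $e_0-g(X)$ is then exactly $\sigma_y^2+\|v\|_1-\Gamma_a(g,\theta)$.

In general, fix $\rho>0$ and $\alpha'\in(1/(L+1),\alpha)$. Choose $\omega$ so that $1+16L/(\omega\rho)^2<(L+1)\alpha'$. Put
$$\tilde J(x)=\int_{-1}^1(1-|w|)\,e^{\sigma_x^2\omega^2w^2/2}\cos(\omega wx)\,dw .$$
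Then $\mathbb E\tilde J(x+\epsilon_{si}^t)=J(x):=\big(\sin(\omega x/2)/(\omega x/2)\big)^2$. The function $\tilde J$ vanishes at infinity. It has bounded variation, since two integrations by parts give $\tilde J'(x)=O(x^{-2})$. Define
$$\hat S_s(z)=\frac1n\sum_i\tilde J(e_{si}-z),\qquad S_s(z)=\frac1n\sum_iJ(Z_s+\xi_s+\tau_{si}-z).$$

The distance $\sup_z|\hat S_s-S_s|$ is at most the variation of $\tilde J$ times the uniform distance between the empirical distribution function of $(\tau_{si}+\epsilon_{si}^t)_i$ and its mean. Chebyshev's inequality at the quantiles of that mean, together with monotonicity, shows that this tends to zero in probability, uniformly over the spillovers.

We have $S_s(Z_s+\xi_s)\ge\alpha-1/n$. Moreover, $S_s$ sums to at most $1+16L/(\omega\rho)^2$ over any $L+1$ points that are $\rho$-separated. Hence there is an event $\Omega$, determined by the donor noise at time $t$ and with probability tending uniformly to one, on which the following holds. Each set $\{\hat S_s\ge\alpha'\}$ contains $Z_s+\xi_s$ and contains no $L+1$ points that are $\rho$-separated.

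Let $z_{s1}$ be the least point of this set, and $z_{s,j+1}$ its least point that is at least $z_{sj}+\rho$. Stop after at most $L$ points. If the set is empty, use the single point $e_{s1}$. Put $X_s=z_{s1}$, and let $A_s$ consist of the differences $z_{s1}-z_{sj}$, rounded to $\rho\mathbb Z$.

Condition on the past and on the donor noise. The lists translate with $Z$, so $A$ and $X-Z$ are now constants, while $Z$ is still standard normal. On $\Omega$,
$$X=\theta+Z+\Delta,\qquad\theta\in A,\qquad|\Delta_s|\le2\rho+|\xi_s| .$$

For each of the countably many possible grids, choose $g_A$ with gain at least $G_L(v)-\rho$ throughout $A$. Let $[\cdot]_B$ denote clipping to $[-B,B]$, and use $\hat\tau=e_0-[g_A(X)]_B$. Clipping is a contraction and $d_{\rm TV}(Z,Z+\Delta)\le\|\Delta\|_2/2$. On $\Omega$ we therefore have, conditionally,
$$\mathbb E\big([g_A(X)]_B-[a\cdot(Z+\Delta)]_B\big)^2\le\|v\|_1-G_L(v)+\rho+2B^2\|\Delta\|_2 .$$
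Replacing $[a\cdot(Z+\Delta)]_B$ by $a\cdot(Z+\xi)$ changes the $L^2$ error by at most $|a\cdot\Delta|+|a\cdot\xi|+\|[a\cdot Z]_B-a\cdot Z\|_{L^2}$. The complement of $\Omega$ is independent of $(Z,\xi)$ and contributes $o(1)$. Let $n\to\infty$, then $\rho\to0$, then $B\to\infty$. ∎

For the rest of Appendix A, let $L\ge2$ and $b=a/\|a\|_{2L}$. Then
$$\sum_sb_s^{2L}=1,\qquad \mathcal I_a=\|v\|_L\,\mathcal I_b,\qquad b_{\max}^2=\|v\|_\infty/\|v\|_L .$$
It remains to bound $\inf\mathcal I_b$ above and below by positive constants, and to show that it tends to $\kappa_L$ as $b_{\max}\to0$.

### A.2 Spillovers That Hide the Shocks

Fix $q$ and $\psi$ as in (1). Constants in this section may depend on them. Define
$$p_j(r)=\gamma_j\sum_{k=0}^{L-1}\frac{q^{(L-1-k)}(r)}{(L-1)!\,K^k}\,\mathrm{He}_k(\eta_j).$$
The $k=0$ summand is $1$, so we can fix $K$ so large that $p_j\ge\gamma_j/2$ on the support of $\psi$. Orthogonality under the quadrature rule gives
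$$\sum_jp_j(r)K^k\mathrm{He}_k(\eta_j)=\frac{k!}{(L-1)!}\,q^{(L-1-k)}(r),\qquad0\le k<L .$$
In particular, $\sum_jp_j=1$. For $k=L$ the left side is zero.

Consider the functional
$$\mathcal E_r(P)=\sum_jp_j(r)P'(K\eta_j)-\sum_jp_j'(r)P(K\eta_j).$$
Apply it to $K^k\mathrm{He}_k(\cdot/K)$ and use $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$. This shows that $\mathcal E_r$ vanishes on polynomials of degree below $L$, and equals $Lq(r)$ on monic polynomials of degree $L$.

Define $\pi$ by drawing $r$ from the density $\psi^2$ and then, independently over $s$, setting $\theta_s=b_sK\eta_j$ with probability $p_j(r)$. Let $f_s(x\mid r)=\sum_jp_j(r)\phi(x-b_sK\eta_j)$, and put
$$\varrho_s=\frac{(b_s\partial_x+\partial_r)f_s}{f_s}(X_s\mid r).$$
Since $\psi$ has compact support, $Df=\int(D+\partial_r)\big[\psi^2\prod_sf_s\big]dr$. Thus $Df/f=\mathbb E[2\psi'/\psi+\sum_s\varrho_s\mid X]$. Given $r$, the $\varrho_s$ are independent and centred. Jensen's inequality gives
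$$\mathcal I_b(\pi)\le4\int\psi'^2+\int\psi(r)^2\sum_s\mathbb E[\varrho_s^2\mid r]\,dr .$$

The numerator of $\varrho_s$ is $-\mathcal E_r$ applied to $w\mapsto\phi(x-b_sw)$. By Taylor's theorem it equals
$$-b_s^L\phi(x)\Big(\frac{Lq(r)}{L!}\mathrm{He}_L(x)+O\big(b_se^{C|x|}\big)\Big),$$
uniformly for $b_s\le1$ and $r$ in the support of $\psi$. Also $f_s/\phi\ge e^{-C(1+|x|)}$, and $f_s/\phi\to1$ as $b_s\to0$. Hence $\mathbb E[\varrho_s^2\mid r]\le Cb_s^{2L}$, and by dominated convergence
$$\mathbb E[\varrho_s^2\mid r]=b_s^{2L}\Big(\frac{L^2}{L!}q(r)^2+o(1)\Big)\quad\text{as }b_s\to0,$$
uniformly in $r$.

Summing over $s$ with one fixed pair $(q,\psi)$ proves the upper bound in (a). Optimising over the pair proves $\limsup G_L(v)/\|v\|_L\le\kappa_L$ in (b).

### A.3 A Gain for Every Grid

Polynomials have large variance on widely spread lists, so we first construct bounded substitutes.

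**Lemma A.2.** *Let $S\subset\mathbb R$ be non-empty, with at most $L$ points. Suppose that either (i) $k=L$, or (ii) $k=L-1$ and $\operatorname{diam}S\ge\delta>0$. There is a trigonometric polynomial $\tilde F_S$ with $|\tilde F_S|\le C$ such that $F_S=\tilde F_S*\phi$ vanishes on $S$, and $F_S^{(k)}\ge1$ within distance $c$ of $S$. In case (ii), $c$ and $C$ also depend on $\delta$.*

*Proof.* List $S$ as $c_1,\dots,c_L$, allowing repeats, and put $z_j=e^{i\omega c_j}$. In case (i) take $\omega=1$. In case (ii), choose $\omega\in[1,2]$ so that two of the $z_j$ are at angular distance at least $\min(\delta/2,\pi)$. In both cases $(z_1,\dots,z_L)$ lies in a fixed compact set of tuples in which no point occurs more than $k$ times.

Fix such a tuple. By Hermite interpolation, some polynomial $H$ has a zero of order $k$ at each $z_j$, with $H^{(k)}(z_j)=3(iz_j)^{-k}$. Write $H(z)=P(z)\prod_j(z-z_j)$. The function $\vartheta\mapsto\operatorname{Re}H(e^{i\vartheta})$ vanishes at each $\arg z_j$ and has $k$th derivative $3$ there.

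Keep $P$ fixed and move the tuple. The function still vanishes at the moved points, and for nearby tuples its $k$th derivative there is at least $2$. By compactness, finitely many polynomials $P$ suffice for all tuples.

Put $F_S(\theta)=\operatorname{Re}H(e^{i\omega\theta})$. Obtain $\tilde F_S$ by multiplying the coefficient of $e^{il\omega\theta}$ by $e^{l^2\omega^2/2}$. The degrees and coefficients are uniformly bounded, and so are $\tilde F_S$ and $F_S^{(k+1)}$. Since $F_S^{(k)}\ge2$ on $S$, the claim follows. ∎

**Lemma A.3.** *Let $T$ be bounded and measurable, let $k\ge1$ and $h,\mu,\sigma>0$, and put $\Psi_\theta(r)=\mathbb E_\theta T(X+rb)$. Suppose that, for all $\theta\in A$ and $0\le r\le kh$,*
$$\Psi_\theta(0)=0,\qquad\Psi_\theta^{(k)}(r)\ge\mu,\qquad\operatorname{Var}_\theta T(X+rb)\le\sigma^2 .$$
*Let $\Lambda=\sigma\sqrt{2(k+2)}$ and $H=hk(k+1)/2$. If $\mu h^k\ge2^{k+1}\Lambda$, then*
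$$g(x)=\frac1{2H^2}\sum_{j=1}^k\int_0^{jh}\mathbf 1\{|T(x+rb)|\ge\Lambda\}\,dr \tag{5}$$
*has gain at least $1/(4H^2)$ at every $\theta\in A$.*

*Proof.* Let $T_j=T(X+jhb)$, $E_j=\{|T_j|\ge\Lambda\}$ and $p=1/(2(k+2))$. Chebyshev's inequality gives $\mathbb P(E_0)\le p$.

The finite difference $\sum_{j=0}^k(-1)^{k-j}\binom kjT_j$ has mean at least $\mu h^k\ge2^{k+1}\Lambda$ and standard deviation at most $2^k\sigma$. With probability at least $1-p$ it is at least $2^k\Lambda$, and then some $E_j$ occurs. Therefore
$$2H^2\,\mathbb E_\theta Dg=\sum_{j=1}^k\big(\mathbb P(E_j)-\mathbb P(E_0)\big)\ge1-(k+2)p=\tfrac12 .$$
Since $|g|\le1/(2H)$, the result follows from (2). ∎

Take $T(x)=\sum_sb_s^L\tilde F_{A_s}(x_s)$, with $c$ and $C$ from Lemma A.2(i). Set $k=L$, $\mu=1$, $\sigma=C$ and $h=(2^{L+1}\Lambda)^{1/L}$. We have
$$\Psi_\theta^{(L)}(r)=\sum_sb_s^{2L}F_{A_s}^{(L)}(\theta_s+rb_s),$$
so Lemma A.3 applies whenever $Lhb_{\max}\le c$. This proves the guarantee for Algorithm 1. By (3), it also gives $\mathcal I_b(\pi)\ge1/(4H^2)$ for every $\pi$.

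Otherwise, some $b_s$ exceeds $c/(Lh)$. The marginal density $f_s$ of $X_s$ has maximum at least $1/(L\sqrt{2\pi})$. Integrating $Df$ over the other coordinates and using (4) gives
$$\sqrt{\mathcal I_b(\pi)}\ge b_s\int|f_s'|\ge\frac{2b_s}{L\sqrt{2\pi}} .$$
This completes the proof of (a).

### A.4 The Sharp Constant

Consider any sequence of vectors $b$, grids $A$ and priors $\pi$ with $b_{\max}\to0$ and $\mathcal I_b(\pi)\to\mathcal I^*<\infty$. We show that $\mathcal I^*\ge\kappa_L$.

**Step 1: almost all lists are narrow.** For $\delta>0$, let $\mathcal B_\delta=\{s:\operatorname{diam}A_s\ge\delta\}$. Suppose that $\sum_{\mathcal B_\delta}b_s^{2L}\ge\mu>0$ along a subsequence. Take
$$T(x)=\sum_{s\in\mathcal B_\delta}b_s^{L+1}\tilde F_{A_s}(x_s)$$
from Lemma A.2(ii). For any fixed $h>0$, Lemma A.3 eventually applies with $k=L-1$ and $\sigma=Cb_{\max}$. It gives $\mathcal I^*\ge(L(L-1)h)^{-2}$, which is impossible for small $h$.

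We may therefore let $\delta\to0$ so slowly that $\mu:=\sum_{s\notin\mathcal B_\delta}b_s^{2L}\to1$.

**Step 2: a random polynomial.** For $s\notin\mathcal B_\delta$, let $Q_s$ be a monic polynomial of degree $L$ whose zero set is $A_s$. Let $\tilde Q_s$ be the polynomial with $\tilde Q_s*\phi=Q_s$, so that
$$\tilde Q_s(\theta+z)=\sum_kQ_s^{(k)}(\theta)\,\mathrm{He}_k(z)/k! .$$
Define
$$W(r)=\frac1\mu\sum_{s\notin\mathcal B_\delta}b_s^L\tilde Q_s(X_s+rb_s)=\sum_{k=0}^LW_kr^k .$$
Then $W_L=1$ and $DW_k=(k+1)W_{k+1}$ for $k<L$.

For $\theta_s\in A_s$ we have $Q_s(\theta_s)=0$, and $Q_s^{(k)}(\theta_s)=O(\delta)$ for $k<L$. Independence over $s$ now gives, uniformly in $\theta\in A$,
$$\mathbb E_\theta W_0=0,\quad\mathbb E_\theta W_0^2\to L!,\quad\mathbb E_\theta W_0^4\le C,\quad\operatorname{Var}_\theta W_k\le Cb_{\max}^{2k}. \tag{6}$$

By (4) and (6), for all $\varepsilon,B>0$ and $j=0,\dots,L-1$,
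$$\limsup\mathbb P\big(|W(j\varepsilon)|>B\big)\le L!/B^2+j\varepsilon\sqrt{\mathcal I^*}/2 .$$
These $L$ values determine the monic polynomial $W$ by interpolation. Choosing $\varepsilon$ small and then $B$ large shows that $W_+=(W_1,\dots,W_{L-1})$ is tight. Pass to a subsequence along which its law converges to $\nu$.

**Step 3: the information splits into two terms.** For any bounded Lipschitz function $P$,
$$\mathbb E[W_0P(W_+)]\to0,\qquad\mathbb E[(W_0^2-L!)P(W_+)]\to0. \tag{7}$$
Indeed, by (6) and Cauchy–Schwarz, we can replace $P(W_+)$ by $P(\mathbb E_\theta W_+)$ at a cost of $o(1)$, and then condition on $\theta$.

On $\mathbb R^{L-1}$, let $\mathcal D=\sum_{k=1}^{L-1}(k+1)w_{k+1}\,\partial/\partial w_k$, with $w_L=1$. For $\zeta,\chi\in C_c^\infty(\mathbb R^{L-1})$, take $g=W_0\zeta(W_+)+\chi(W_+)$. Then
$$2Dg-g^2=2W_1\zeta-W_0^2\zeta^2+2\mathcal D\chi-\chi^2+2W_0(\mathcal D\zeta-\zeta\chi).$$
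By (2), (3) and (7),
$$\mathcal I^*\ge\int(2w_1\zeta-L!\,\zeta^2)\,d\nu+\int(2\mathcal D\chi-\chi^2)\,d\nu .$$
Taking $\zeta$ to be $w_1/L!$ times cut-offs increasing to one, we obtain
$$\mathcal I^*\ge\frac1{L!}\int w_1^2\,d\nu+\sup_\chi\int(2\mathcal D\chi-\chi^2)\,d\nu. \tag{8}$$

**Step 4: reduction to one dimension.** The monic polynomial $L^{-1}\sum_{k=1}^Lkw_kz^{k-1}$ can be written uniquely as $q(z+r)$, where $q$ is monic and has no term of degree $L-2$. The map $w\mapsto(q,r)$ is a polynomial diffeomorphism. In these coordinates, $\mathcal D=\partial_r$ and $w_1=Lq(r)$.

The supremum in (8) is finite. By the Riesz representation theorem it equals $\int S^2d\nu$, where $S\in L^2(\nu)$ satisfies $\int\partial_r\chi\,d\nu=\int S\chi\,d\nu$ for all $\chi$.

Let $\nu_q$ be the conditional law of $r$ given $q$. Test this identity with products $\chi_1(q)\chi_2(r)$, taking $\chi_2$ from a countable $C^1$-dense family. For almost every $q$, the distributional derivative of $\nu_q$ is then the finite measure $-S\nu_q$. So $\nu_q$ has a density $f_q$, which is absolutely continuous with $f_q'=-Sf_q$.

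It follows that $\psi_q=\sqrt{f_q}$ lies in $H^1(\mathbb R)$, with $4\int\psi_q'^2=\int S^2d\nu_q$. The right side of (8) is therefore an average over $q$ of
$$\int\Big(4\psi_q'^2+\frac{L^2}{L!}q^2\psi_q^2\Big)dr .$$
By cut-off and mollification, each of these integrals is at least $\kappa_L$. Hence $\mathcal I^*\ge\kappa_L$, which proves (b). ∎

## B Proof of Proposition 3.2

For $L=2$, translation reduces (1) to the harmonic oscillator $-4\,d^2/dr^2+2r^2$, whose lowest eigenvalue is $2\sqrt2$. For $L=3$ it gives $-4\,d^2/dr^2+6(r^2/2-c)^2$. Rescaling $r$ by $(2/3)^{1/6}$ turns this family into $96^{1/3}$ times Montgomery's family.

For large $L$, fix $\varepsilon\in(0,1)$ and put
$$R_\pm=2(1\pm\varepsilon)\sqrt{L/e},\qquad V_\pm=4L^2(R_\pm/2)^{2L-2}/L! .$$
By Stirling's formula, $V_-\to0$ and $V_+\to\infty$ exponentially fast.

The monic Chebyshev polynomial of degree $L-1$ on $[-R_-,R_-]$ is bounded there by $2(R_-/2)^{L-1}$. Pairing it with the first Dirichlet eigenfunction of the interval gives $\kappa_L\le\pi^2/R_-^2+V_-$.

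Conversely, Pólya (1928) showed that for a monic polynomial $q$ of degree $d$, the real set $\{|q|\le2(R/2)^d\}$ has measure at most $2R$. The potential in (1) therefore exceeds $V_+$ outside a set of measure at most $2R_+$. Let $\psi^*$ be the symmetric decreasing rearrangement of $|\psi|$. Then $\int(\psi^{*\prime})^2\le\int\psi'^2$, and the integral of $(\psi^*)^2$ outside $[-R_+,R_+]$ is at most that of $\psi^2$ outside this set.

So $\kappa_L$ is at least the lowest eigenvalue of the square well $-4\,d^2/dr^2+V_+\mathbf 1\{|r|>R_+\}$. Since $V_+R_+^2\to\infty$, this is $(1-o(1))\pi^2/R_+^2$. Letting $\varepsilon\to0$ finishes the proof. ∎

## C Proof of Theorem 3.3

**Selection rules.** Use the block configuration with $A_s=\{-d,d\}$. A selection rule has the form $\hat u_s=m_s(u_s^{t-1})+X_s-\hat\theta_s$ with $|\hat\theta_s|\le d$, so
$$\hat\tau-\tau=\sum_sa_s(\hat\theta_s-\theta_s)+\epsilon_y^t .$$
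The laws of group $s$ under $\theta_s=\pm d$ are at total variation distance $1-2\Phi(-d)$. The two means of $\hat\theta_s$ thus differ by at most $2d(1-2\Phi(-d))$.

The biases of $\hat\tau$ at $\theta=\pm(d,\dots,d)$ therefore differ by at least $4d\,\Phi(-d)\sum_sa_s$, and one of them has at least half this size. At $d=3/4$ we have $2d\,\Phi(-d)>1/3$, which proves (a).

**Separable estimators: upper bound on the gain.** Now put $b=a/\|a\|_{4L-2}$. Then $\sum_sb_s^{4L-2}=1$, and gains for $a$ are $\|v\|_{2L-1}$ times gains for $b$.

In a block configuration, $a_s(\hat u_s-m_s(u_s^{t-1}))$ is a function of $X_s$ and the independent history of group $s$. Averaging over the histories cannot increase the risk. It therefore suffices to consider $g(x)=\sum_sg_s(x_s)$ with finite risk. Put $F_s=g_s*\phi$ and $V_s(\theta)=\operatorname{Var}g_s(\theta+Z_s)$. Then
$$\Gamma_b(g,\theta)=\sum_s\big(2b_sF_s'(\theta_s)-V_s(\theta_s)\big)-\Big(\sum_sF_s(\theta_s)\Big)^2. \tag{9}$$

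Take $A_s=\{b_s\eta_j\}_j$ and write $V_{s1}=V_s(b_s\eta_1)$. Subtracting the constant $F_s(b_s\eta_1)$ from $g_s$ and applying Cauchy–Schwarz gives
$$|F_s^{(2L-1)}(\theta)|^2\le V_{s1}\int\frac{\phi^{(2L-1)}(x-\theta)^2}{\phi(x-b_s\eta_1)}\,dx\le CV_{s1}\qquad\text{for }|\theta|\le\max_j|\eta_j| .$$
By quadrature and Stein's identity, $\sum_j\gamma_j\big(P'(\eta_j)-\eta_jP(\eta_j)\big)=0$ when $\deg P\le2L-2$. Apply this to the Taylor polynomial of $w\mapsto F_s(b_sw)$ to get
$$\sum_j\gamma_jb_sF_s'(b_s\eta_j)\le\sum_j\gamma_j\eta_jF_s(b_s\eta_j)+Cb_s^{2L-1}\sqrt{V_{s1}} .$$

Let $B_j=\sum_sF_s(b_s\eta_j)$. Averaging (9) over the points $\theta=\eta_jb$ with weights $\gamma_j$ gives
$$\begin{aligned}\min_\theta\Gamma_b(g,\theta)&\le\sum_j\gamma_j(2\eta_jB_j-B_j^2)+\sum_s\big(2Cb_s^{2L-1}\sqrt{V_{s1}}-\gamma_1V_{s1}\big)\\&\le\sum_j\gamma_j\eta_j^2+\frac{C^2}{\gamma_1}\sum_sb_s^{4L-2}=1+\frac{C^2}{\gamma_1}.\end{aligned}$$

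**Separable estimators: lower bound on the gain.** We claim that for each non-empty set $S$ of at most $L$ points, and each $\beta\in(0,1]$, there is a function $\tilde F$ such that $F=\tilde F*\phi$ satisfies
$$\sup|\tilde F|\le C\beta^{2-2L},\qquad|F|\le C\beta\ \text{ and }\ F'\ge\tfrac12\ \text{ on }S. \tag{10}$$

Let $K\ge2$ be a large constant depending on $L$. There are fewer than $L^2$ distances between points of $S$. So for some $d=\beta K^{-l}$ with $1\le l\le L^2$, none of them lies in $(d,Kd]$. Thus $S$ splits into classes $\mathcal C$ of diameter at most $d$, more than $Kd$ apart. Pick $r_{\mathcal C}\in\mathcal C$, put $N(x)=1-\sin(x)/x$, and define
$$F(\theta)=\sum_{\mathcal C}\sin(\theta-r_{\mathcal C})\prod_{z\in S\setminus\mathcal C}\frac{N(\theta-z)}{N(r_{\mathcal C}-z)} .$$

The function $N$ has a double zero at the origin, and satisfies $N(x)\ge c\min(x^2,1)$ and $|N'(x)/N(x)|\le C/|x|$. At $\theta\in\mathcal C$, the terms from other classes vanish together with their derivatives. Between $r_{\mathcal C}$ and $\theta$, the product in the remaining term has logarithmic derivative $O(1/(Kd))$. Since $d\le1/K$, we get $F'(\theta)=1+O(1/K)$ and $|F(\theta)|\le Cd$. Fixing $K$ large gives the last two bounds in (10).

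Both $\sin$ and $N$ are Fourier transforms of measures on $[-1,1]$ with total variation at most $2$. So $F$ is the Fourier transform of a measure on $[-L,L]$ with total variation at most $Cd^{2-2L}$. Multiplying this measure by $e^{w^2/2}$ at frequency $w$ defines $\tilde F$, and proves (10).

Finally, let $\tilde F_s$ be given by (10) with $S=A_s$ and $\beta=b_s$, and set
$$g(x)=\varepsilon\sum_sb_s^{4L-3}\tilde F_s(x_s).$$
By (9), its gain is at least $\varepsilon-C\varepsilon^2$ throughout $A$. This is a positive constant for small $\varepsilon$. With $X$ and $A$ from Steps 1–2 of Algorithm 1, the estimator $e_0-\|a\|_{4L-2}\,g(X)$ is separable and has risk at most $\|v\|_1-c_L\|v\|_{2L-1}$. ∎
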